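# How Much Asymmetry Do Equivariant Graph Neural Networks Really Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Graph Neural Networks (GNNs) lose expressivity on symmetric structures. Cen et al. [1] proved that outputs of certain degrees vanish on such inputs, and later work determined the symmetry that the outputs inherit. These theorems impose no constraint once the symmetry is broken, however slightly. In this paper, we extend them to a two-sided estimate that holds on every geometric graph. Consider a graph with $N$ nodes and unit radius, and let $\delta$ measure how far it is from having a symmetry group that forces the output to vanish. We prove that the largest output of a 1-Lipschitz equivariant function lies between $c\max\{\delta^2,\delta/N\}$ and $\delta/\sqrt2$, where $c>0$ depends only on the output representation. The same estimate governs partial degeneration, in which the output is confined to a subspace. Both terms of the lower bound are optimal. In particular, on two concentric polygons the outputs of a fixed odd degree are $O(N^{-2})$, although $\delta$ is of order $N^{-1}$. The main tool is a stability theorem that fits a single subgroup of $\mathrm O(3)$ to all approximate symmetries of a graph.

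## 1 Introduction

Molecules and particle systems are commonly modeled as geometric graphs. Equivariant GNNs map such graphs to steerable features, ranging from the Cartesian vectors of EGNN [5] to representations of high degree.

Equivariance restricts what these features can express. Cen et al. [1] showed that on a graph with symmetry group $H$, every equivariant output is fixed by the group average $\rho(H)$. The output is therefore zero whenever $\rho(H)=0$, which happens at degree 1 for all regular polygons and polyhedra. They also argued, from a perturbation experiment, that the defect persists under noise. This raises two questions. Is nearness to such a symmetry group the *only* cause of degeneration? And how much output does a given amount of asymmetry allow?

We answer both questions. Since outputs can be rescaled, we fix the Lipschitz constant to be 1. Let $E_k$ be the largest radius of a $k$-dimensional ball of attainable outputs. Let $\delta_k$ measure how far the graph is from having a symmetry group that leaves fewer than $k$ output dimensions. For every graph with $N$ nodes and radius $R$, we prove

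$$c\,\max\Big\{\frac{\delta_k^2}{R},\ \frac{\delta_k}{N}\Big\}\ \le\ E_k\ \le\ \frac{\delta_k}{\sqrt2}.$$

The degeneration theorem of [1] is the case $\delta_k=0$ of the upper bound. The upper bound is elementary, and our main work is the lower bound. Our contributions are as follows:

- We prove a quantitative converse to the degeneration theorem. It covers all graphs and all feature spaces, and its constant is independent of the graph size.
- We prove that all transformations that move a graph by at most $t$ lie near one closed subgroup, whose elements move the graph by $O(\min\{\sqrt{Rt},Nt\})$.
- We show that the exponent 2 and the factor $1/N$ are optimal. Degeneration can thus be quadratically stronger than a perturbation argument predicts.

## 2 Related Works

**Degeneration on symmetric inputs.** Equivariant maps cannot lower the symmetry of their input [6, 3]. Joshi et al. [7] observed the resulting loss of orientation on $k$-folds, and Cen et al. [1] identified the degrees that vanish. Lin et al. [2] determined the least symmetry that a feature space allows for each input group. They also gave conditions under which generic maps avoid any further increase. These results concern exact stabilizers and give no lower bound on the output in terms of the Lipschitz constant.

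**Approximate symmetry.** The closest quantitative result is due to Kaba and Ravanbakhsh [3]: a Lipschitz equivariant map inherits each approximate symmetry of its input. This gives the upper bound above after averaging. Cen et al. [4] use singular values of equivariant features to score deviations from a target group. Geometric measures of asymmetry go back to [8] and are also used in symmetry detection [9]. Liu et al. [10] study the set of approximate symmetries, which is generally not a group. To our knowledge, none of these works bounds the attainable output from below by the geometric asymmetry.

**Mathematical tools.** Equivariant versions of Kirszbraun's theorem [11] are known [12, 13], and Theorem 3.3 is a direct application of that idea. Our stability proof borrows iterated commutators from the Solovay–Kitaev theorem [14] and the averaging of approximate representations from [15, 16]. The readout in Section 4 adapts the Steiner point of a convex body [17].

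## 3 Theoretical Analyses

We first define the quantities that measure expressivity and asymmetry, and then compare them. All proofs are in Appendix A.

### 3.1 Preliminaries

**Geometric graph.** A geometric graph $\mathcal G$ has $N$ nodes, an adjacency matrix, invariant node and edge features, and centered coordinates $X=(x_1,\dots,x_N)$ in $\mathbb R^3$. Let $\Gamma\le S_N$ consist of the permutations that preserve the adjacency and the features, and write $X_\pi=(x_{\pi(i)})_i$. Fix $p\in[1,\infty]$ and put

$$\|X\|=\Big(\frac1N\sum_i|x_i|^p\Big)^{1/p},\qquad \operatorname{dist}(X,Y)=\min_{\pi\in\Gamma}\|X-Y_\pi\|,$$

with the maximum norm when $p=\infty$. For $p=2$ this is the root-mean-square deviation after relabeling. The *radius* is $R=\|X\|$, assumed positive.

**Feature space.** Let $\rho$ be an orthogonal representation of $\mathrm O(3)$ on a real space $V$ of finite dimension $d$. Any combination of degrees, parities and channels is allowed. For a closed subgroup $H$, the group average $\rho(H)=\int_H\rho(h)\,dh$ is the orthogonal projection onto the fixed subspace $V^H$. Invariant scalars are unconstrained, so we discard them and assume $V^{\mathrm O(3)}=0$. We write $V_l$ for the degree-$l$ spherical harmonics, the representation used in [1].

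**Attainable outputs.** A function $f$ from centered coordinates to $V$ is *admissible* if

$$f(gY_\pi)=\rho(g)f(Y),\qquad |f(Y)-f(Y')|\le\operatorname{dist}(Y,Y')$$

for all $Y,Y'$, all $g\in\mathrm O(3)$ and all $\pi\in\Gamma$. Node-level outputs are covered by giving the chosen node a distinct feature. The *output set*
$$\mathcal O(\mathcal G)=\{f(X):f\text{ admissible}\}$$
is convex and symmetric about 0. For $1\le k\le d$, let $E_k(\mathcal G)$ be the supremum of the radii of $k$-dimensional balls centered at 0 and contained in $\mathcal O(\mathcal G)$. In particular, $E_1(\mathcal G)=\sup_f|f(X)|$.

### 3.2 Nearly Symmetric Graph

The *displacement* of $g\in\mathrm O(3)$ is $D(g)=\operatorname{dist}(gX,X)$. With the operator norm on matrices, it satisfies

$$D(g^{-1})=D(g),\qquad D(gh)\le D(g)+D(h),\qquad D(g)\le R\|g-I\|.\tag{1}$$

For a closed subgroup $H$, put $D(H)=\max_{h\in H}D(h)$. The graph is $H$-symmetric exactly when $D(H)=0$.

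**Definition 3.1 (Symmetry defect).** For $1\le k\le d$,
$$\delta_k(\mathcal G)=\inf\{D(H): H\le \mathrm O(3)\text{ closed},\ \dim V^H<k\}.$$

For $k=1$, the infimum runs over the groups that satisfy the criterion $\rho(H)=0$ of [1].

**Example 3.2 (Perturbed polyhedra).** If $X_0$ is $H$-symmetric and $\|X-X_0\|\le\varepsilon$, then $D(H)\le2\varepsilon$. By [1, Table 1], a regular tetrahedron perturbed by $\varepsilon$ has $\delta_1\le 2\varepsilon$ for $V=V_1,V_2,V_5$.

### 3.3 Equivariant GNNs on Nearly Symmetric Graphs

We start from the inequality of [3]. For $p=2$, it is the only constraint on the output.

**Theorem 3.3.** *For every $p$,*
$$\mathcal O(\mathcal G)\subseteq\{v\in V:\ |\rho(g)v-v|\le D(g)\ \text{ for all } g\in\mathrm O(3)\}.$$
*Equality holds for $p=2$.*

These constraints involve individual transformations, whereas $\delta_k$ involves whole groups. Displacements accumulate under composition, so a few approximate symmetries may generate a group with large displacement. The next theorem bounds the cost of passing to a suitable group.

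**Theorem 3.4 (Stability).** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. For every graph $\mathcal G$, every $p$ and every $t>0$, there is a closed subgroup $H\le\mathrm O(3)$ such that*

1. *$D(H)\le C_\eta\min\{\sqrt{Rt},\,Nt\}$;*
2. *every $g$ with $D(g)\le t$ is within distance $\eta$ of $H$.*

Together with the readout of Section 4, this gives our main result.

**Theorem 3.5 (Quantitative degeneration).** *There is $c_V>0$, depending only on the representation $V$, such that for every graph $\mathcal G$, every $p$ and every $1\le k\le d$,*

$$c_V\max\Big\{\frac{\delta_k(\mathcal G)^2}{R},\ \frac{\delta_k(\mathcal G)}{N}\Big\}\ \le\ E_k(\mathcal G)\ \le\ \frac{\delta_k(\mathcal G)}{\sqrt2}.\tag{2}$$

For example, take $R=1$ and $k=1$. If all admissible outputs have norm at most $\varepsilon$, then some group with $\rho(H)=0$ moves the graph by only $O(\sqrt\varepsilon)$, however many nodes there are. Equivalently, when $\delta_1>0$, the Lipschitz constant needed to produce an output of unit norm lies between $\sqrt2/\delta_1$ and $O(\min\{\delta_1^{-2},N/\delta_1\})$. The cases $k>1$ give the corresponding statements for confinement to a subspace.

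## 4 The Proposed Readout

To prove the lower bound, we turn a nearly fixed vector into an admissible function. Fix the graph $\mathcal G$, a unit vector $v\in V$ and a scale $t>0$. Write $x_+=\max\{x,0\}$.

**Calculation of directional scores.** For an input $Y$ and a unit vector $\xi\in V$, let
$$\Phi(Y,\xi)=\max_{g\in\mathrm O(3)}\big(t-\operatorname{dist}(Y,gX)\big)_+\,\langle\rho(g)v,\xi\rangle_+ .$$

**Aggregation over directions.** With $\sigma$ the uniform probability measure on the unit sphere of $V$, let
$$f_{v,t}(Y)=\sqrt d\int\Phi(Y,\xi)\,\xi\,d\sigma(\xi).$$

**Theorem 4.1.** *The function $f_{v,t}$ is admissible. If $|\rho(g)v-v|\le\epsilon$ whenever $D(g)\le t$, then*
$$\Big|f_{v,t}(X)-\frac{t}{2\sqrt d}\,v\Big|\le t\epsilon.$$

Because $\Phi$ is a maximum over $g$, the estimate does not involve the volume of the set of approximate symmetries. This keeps it independent of $N$.

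## 5 Sharpness on Double Folds

**Construction.** Fix $l\ge1$ and put $q=l+1$. Take $m\equiv-1\pmod q$ and $m'=m+q$, so that $m$ and $m'$ are coprime. Identify the plane $z=0$ with $\mathbb C$. Let $\mathcal G_m$ be the complete graph with identical features on the $N=m+m'$ nodes
$$e^{2\pi ij/m}\quad(0\le j<m),\qquad \tfrac12e^{2\pi ij/m'}\quad(0\le j<m').$$
Its radius lies in $[1/2,1]$.

**Theorem 5.1.** *Let $V=V_l$. Put $k=1$ if $l$ is odd and $k=2$ if $l$ is even. For every $p$, as $m\to\infty$,*
$$\delta_k(\mathcal G_m)=\Theta(N^{-1}),\qquad E_k(\mathcal G_m)=\Theta(N^{-2}).$$

Both terms of the lower bound in (2) are thus attained up to constants. No bound $E_k\ge cR(\delta_k/R)^\gamma$ with $\gamma<2$ holds uniformly in $N$, and $1/N$ cannot be replaced by an asymptotically larger function.

For $l=1$, the degree used by EGNN, the graph consists of two concentric polygons with $m$ and $m+2$ vertices, where $m$ is odd. Its exact symmetries allow a nonzero vector output. Nevertheless, every equivariant model needs Lipschitz constant $\Omega(N^2)$ to output a unit vector on it.

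## 6 Conclusion

We extended the degeneration theorem for symmetric graphs to a two-sided estimate on all geometric graphs. For Lipschitz equivariant functions, the outputs are forced to be small exactly when the graph is nearly symmetric under a group with vanishing average. The relation is linear for a fixed number of nodes, and quadratic in the worst case over all sizes.

## A Theoretical Details

### A.1 Output Bounds

**Proof of Theorem 3.3.** For admissible $f$, we have $|\rho(g)f(X)-f(X)|=|f(gX)-f(X)|\le D(g)$.

Conversely, let $p=2$ and let $v$ satisfy the constraints. Then
$$|\rho(g)v-\rho(g')v|\le D(g'^{-1}g)\le\|gX_\pi-g'X_{\pi'}\|.$$
Hence $gX_\pi\mapsto\rho(g)v$ is well defined and 1-Lipschitz on the orbit of $X$. Kirszbraun's theorem [11] states that a 1-Lipschitz map from a subset of a Hilbert space to a Hilbert space has a 1-Lipschitz extension to the whole space. Let $F$ be such an extension. The average of $\rho(g)^{-1}F(gY_\pi)$ over $\mathrm O(3)\times\Gamma$ is admissible and equals $v$ at $Y=X$. ∎

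**Proof of Theorem 4.1.** The score $\Phi(\cdot,\xi)$ is a maximum of 1-Lipschitz functions, so it is 1-Lipschitz. It also satisfies $\Phi(hY_\pi,\rho(h)\xi)=\Phi(Y,\xi)$, which gives equivariance of $f_{v,t}$.

For every unit vector $e$, we have $\int|\langle\xi,e\rangle|\,d\sigma\le d^{-1/2}$. Hence every bounded measurable function $\psi$ satisfies
$$\Big|\sqrt d\int\psi(\xi)\,\xi\,d\sigma\Big|\le\sup|\psi|.\tag{3}$$
This proves that $f_{v,t}$ is 1-Lipschitz.

At $Y=X$, only elements with $D(g)<t$ contribute, and $g=I$ is one of them. Therefore
$$0\le\Phi(X,\xi)-t\langle v,\xi\rangle_+\le t\epsilon.$$
The claim follows from (3) and $\int\langle v,\xi\rangle_+\,\xi\,d\sigma=v/(2d)$. ∎

**Proof of Theorem 3.5, assuming Theorem 3.4.** For $v\in\mathcal O(\mathcal G)$ and a closed subgroup $H$,
$$2|v-\rho(H)v|^2=\int_H|\rho(h)v-v|^2\,dh\le D(H)^2.$$
If $\dim V^H<k$, every $k$-dimensional subspace contains a line orthogonal to $V^H$. Thus $E_k\le D(H)/\sqrt2$, which gives the upper bound.

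For the lower bound, choose $\eta$ so that $\|g-h\|\le\eta$ implies $\|\rho(g)-\rho(h)\|\le1/(4d)$. Take $t>4dE_k$, and let $H$ be given by Theorem 3.4. We claim that $\dim V^H<k$.

Suppose instead that $V^H$ contains orthonormal vectors $v_1,\dots,v_k$. Theorem 4.1 with $\epsilon=1/(4d)$ gives
$$\frac{t}{2\sqrt d}(v_i+e_i)\in\mathcal O(\mathcal G),\qquad |e_i|\le\frac1{2\sqrt d}.$$
The map $Lx=\sum_ix_i(v_i+e_i)$ on $\mathbb R^k$ satisfies $|Lx|\ge|x|-\|x\|_1/(2\sqrt d)\ge|x|/2$. So the image of the unit $\ell_1$ ball contains a $k$-dimensional ball of radius $1/(2\sqrt d)$. Since $\mathcal O(\mathcal G)$ is convex and symmetric, $E_k\ge t/(4d)$, a contradiction.

Hence $\delta_k\le C_\eta\min\{\sqrt{Rt},Nt\}$. Letting $t$ decrease to $4dE_k$ proves (2). ∎

### A.2 Two Geometric Lemmas

In Sections A.2 and A.3 we rescale so that $R=1$. Write $\mathrm{rot}_u(\theta)$ for the rotation by $\theta$ about the axis $u$, and $T_u$ for the circle group of these rotations. Write $\angle g\in[0,\pi]$ for the angle of a rotation $g$. The metric $\angle(g^{-1}h)$ is bi-invariant and comparable to $\|g-h\|$.

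Every element of $\mathrm O(3)$ has the form $\pm\mathrm{rot}_u(\theta)$, and we call $u$ its axis. We call $\pm\mathrm{rot}_u(\pi)$ a *signed half-turn*. Let $r_u$ be the norm of the projection of $X$ onto $u^\perp$. Then $D(\mathrm{rot}_u(\theta))\le|\theta|\,r_u$.

**Lemma A.1.** *Let $g=\pm\mathrm{rot}_u(\theta)$. Let $\beta$ be the angular distance from $\zeta=\pm e^{i\theta}$ to the roots of unity of order at most $N$. Then $\beta r_u\le\frac\pi2D(g)$. In particular, a rotation $g$ about $u$ with $\angle g\le\pi/N$ satisfies $r_u\angle g\le\frac\pi2D(g)$.*

*Proof.* Let $z_i\in\mathbb C\cong u^\perp$ be the projection of $x_i$. On this plane, $g$ acts as multiplication by $\zeta$. Let $P$ permute the entries of $z$ by a permutation attaining $D(g)$, so that $\|(\zeta-P)z\|\le D(g)$.

Restrict to a cycle of length $j\le N$. There $P$ is an isometry and $P^j=I$. Factoring $\zeta^j-P^j$ gives
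$$|\zeta^j-1|\,\|z\|\le j\,\|(\zeta-P)z\|.$$
The angular distance $\beta_j$ from $\zeta$ to the $j$-th roots of unity lies in $[\beta,\pi/j]$. Hence $|\zeta^j-1|=2\sin(j\beta_j/2)\ge 2j\beta/\pi$. Combining the cycles proves the first claim. In the special case, 1 is a nearest root of unity. ∎

**Lemma A.2.** *If the lines $u$ and $gu$ meet at angle $\gamma\in[0,\pi/2]$, then $\sin\gamma\le2r_u+D(g)$.*

*Proof.* The distances from any point $x$ to the two lines sum to at least $|x|\sin\gamma$. Hence $\sin\gamma\le r_u+r_{gu}$. As a function of $X$, the quantity $r_u$ is 1-Lipschitz and permutation invariant. So $r_{gu}(X)=r_u(g^{-1}X)\le r_u(X)+D(g)$. ∎

We also use the classification of the closed subgroups of $\mathrm{SO}(3)$. They are the finite cyclic groups, the circles $T_u$, the finite dihedral groups, the normalizers of the circles, the three polyhedral groups, and $\mathrm{SO}(3)$ itself.

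### A.3 Proof of Theorem 3.4

We take a limit of hypothetical counterexamples, obtain a group $K$ of limiting approximate symmetries, and construct $H$ according to the type of $K$.

**Step 0: Setup.** Suppose the theorem fails for some $\eta$. For each $n\ge2$, choose a graph, an exponent $p$ and a scale $t$ for which it fails with the constant $C_\eta=n$. We usually suppress the index $n$. Put
$$s=\min\{\sqrt t,Nt\},\qquad \tau=t/s=\max\{\sqrt t,1/N\}.$$
The group $\mathrm O(3)$ satisfies property 2 and has displacement at most 2. Therefore $s<2/n$, and consequently $t\le s$ and $\tau\le1$.

Fix a nonprincipal ultrafilter on the indices. All limits are taken along it, and statements about sequences are meant on a set of indices belonging to it. Constants $c,C>0$ may depend on limiting objects, but not on $n$.

Write $x\lesssim y$ if $x_n\le n^\epsilon y_n$ for every fixed $\epsilon>0$. If this fails, then $y_n<n^{-\epsilon}x_n$ for some $\epsilon>0$. Note that $x\lesssim s$ implies $x\to0$.

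A sequence $g$ in $\mathrm O(3)$ is *cheap* if $D(g)\lesssim t$. A sequence of elements or of closed subgroups is *affordable* if its displacement is $\lesssim s$. By (1), the limits of cheap sequences form a group $K$. For a sequence of subgroups $H$, let $H_\infty$ be the closure of $\{\lim h_n:h_n\in H_n\}$.

It suffices to find an affordable $H$ with
$$K\subseteq H_\infty.\tag{4}$$
Indeed, such an $H$ satisfies $D(H_n)\le ns_n$. By the choice of the counterexamples, some $g_n$ with $D(g_n)\le t_n$ is farther than $\eta$ from $H_n$. Its limit lies in $K$ but not in $H_\infty$, contradicting (4).

We distinguish two regimes:

- **Regime I:** $\tau\lesssim s$. Then also $\sqrt t\lesssim s$.
- **Regime II:** otherwise. Then $\tau=1/N$ and $s=Nt$.

Consider a cheap sequence of rotations $g\to I$. If $\tau\lesssim\angle g$, we call the limit of its axes a *fast line*. Otherwise we call $g$ *slow*, and then $\angle g\le\tau$. Conjugation by cheap sequences shows that the set of fast lines is $K$-invariant.

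**Step 1: $K$ is closed, and every line is fast if $K\supseteq\mathrm{SO}(3)$.** Let $\gamma_j\in K$ converge to $\gamma$, and choose cheap sequences $g^{(j)}\to\gamma_j$. Let $j(n)$ be the largest $j\le\log n$ such that
$$D(g^{(j)}_n)\le n^{1/j}t_n,\qquad \|g_n^{(j)}-\gamma_j\|\le j^{-2}.$$
Every fixed $j$ qualifies on a set in the ultrafilter, so $j(n)\to\infty$. The diagonal sequence $g_n^{(j(n))}$ is cheap and converges to $\gamma$. Hence $K$ is closed.

If $K\supseteq\mathrm{SO}(3)$, apply this to $\gamma_j=\mathrm{rot}_u(1/j)$. The diagonal sequence tends to $I$, its angle is at least $1/(2\log n)$, and its axis tends to $u$. Since $\tau\le1$, the line $u$ is fast.

**Step 2: Three constructions.**

**(a) Cyclic groups.** *Let $g=\pm\mathrm{rot}_u(\theta)$ be cheap. There is $\tilde g\in gT_u$ with the same limit as $g$ that generates an affordable closed group $Z(g)$. In Regime I, $\|\tilde g-g\|\lesssim s$.*

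In Regime I, put $M=\lceil t^{-1/2}\rceil$. Dirichlet's approximation theorem gives integers $j$ and $1\le q\le M$ with $|\theta-2\pi j/q|\le2\pi/(qM)$. Define $\tilde g$ by replacing $\theta$ with $2\pi j/q$. Then $\tilde g^{2q}=I$, so every element of $Z(g)$ is $\tilde g^i$ with $|i|\le q$. Hence
$$D(Z(g))\le qD(g)+2\pi/M\lesssim\sqrt t\lesssim s.$$

In Regime II, suppose first that $r_u\lesssim s$. Then $T_u\cup gT_u$ is affordable, and we take $\tilde g=g$. Otherwise $s/r_u\le n^{-\epsilon}$ for some $\epsilon>0$. The angle in Lemma A.1 then satisfies $\beta\lesssim t/r_u\le n^{-\epsilon}$, so $\beta\to0$. Take $\tilde g=g\,\mathrm{rot}_u(\pm\beta)$, with the sign chosen so that $\tilde g^{2q}=I$ for some $q\le N$. We have $D(\tilde g)\le D(g)+\beta r_u\le3D(g)$. Hence $D(Z(g))\le3ND(g)\lesssim s$.

**(b) Involutions.** *Let $a$ be cheap with $a^2$ slow, and let its limit be a signed half-turn or $-I$. There is an affordable $A$ with the same limit that is exactly a signed half-turn or $-I$, respectively. In Regime I, $\|A-a\|\lesssim s$. In Regime II, $A$ is cheap.*

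Take $A=ae$, where $e$ is the appropriate rotation about the axis of $a$ with $\angle e=\angle(a^2)/2$. In Regime I, $\angle e\le\tau\lesssim s$. In Regime II, $\angle(a^2)\le1/N$, so Lemma A.1 gives $D(e)\le D(a^2)\lesssim t$.

**(c) Dihedral extensions.** *Let $Z\subseteq\pm T_u$ be an affordable closed group. Let $B$ be an affordable signed half-turn whose axis makes an angle $\lesssim s$ with the plane $u^\perp$. Then there is an affordable $H$ such that $H_\infty$ contains $Z_\infty$ and $\lim B$.*

Tilt the axis of $B$ into $u^\perp$. The result $B'$ is affordable by (1) and has the same limit. Conjugation by $B'$ inverts every element of $\pm T_u$, and $B'^2=I$. So $H=Z\cup B'Z$ is an affordable closed group.

**Step 3: At least two fast lines.** We show that $\mathrm{SO}(3)$ is affordable. This gives (4) with $H=\mathrm{SO}(3)$ if $K\subseteq\mathrm{SO}(3)$. Otherwise some cheap sequence has determinant $-1$, so $H=\mathrm O(3)$ is affordable and gives (4).

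Let $a,b$ be sequences that define two distinct fast lines, with $\alpha:=\angle a\le\angle b$. Put
$$t'=\max\{t,D(a),D(b)\},\qquad\kappa=t'/\alpha.$$
Since $\tau\lesssim\alpha$, we have $\kappa\lesssim s$.

*A coarse net.* The circles about the two limiting axes generate a dense subgroup of $\mathrm{SO}(3)$. Fix finitely many words in these circles that form a $1/200$-net. Each letter is a limit of powers of $a$ or $b$ with exponents at most $\pi/\alpha$ in absolute value. Therefore
$$\text{every rotation is within angle }1/100\text{ of a rotation with displacement at most }C\kappa.\tag{5}$$

*Small rotations.* Let $x,y$ be rotations with small angles whose axes meet at angle $\gamma$, and write $[x,y]=xyx^{-1}y^{-1}$. The quaternion identity $xy-yx=2\operatorname{Im}x\times\operatorname{Im}y$ gives
$$\sin\frac{\angle[x,y]}4=\sin\frac{\angle x}2\,\sin\frac{\angle y}2\,\sin\gamma.\tag{6}$$

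Put $w_1=a$ and $w_{j+1}=[w_j,y_j]$, where $y_j\in\{a,b\}$ is the one whose axis is farther from the axis of $w_j$. The angle between these two axes is at least half the angle between the axes of $a$ and $b$. Since $\angle b\to0$, (6) and (1) give, for all $j$,
$$c\,\alpha\,\angle w_j\le\angle w_{j+1}\le\tfrac12\angle w_j,\qquad D(w_j)\le(3\cdot2^{j-1}-2)\,t'.\tag{7}$$

Let $J$ be the first index with $\angle w_J\le\tau$. If $J>1$, then $\tau<\angle w_{J-1}\le2^{2-J}\alpha$. If $J=1$, we use $\tau\lesssim\alpha$. In both cases $2^J\lesssim\alpha/\tau$, so
$$2^J\kappa\lesssim t/\tau=s.\tag{8}$$

*Regime II cannot occur.* By (5), every line is moved through an angle of at least $\pi/4$ by some rotation with displacement at most $C\kappa\to0$. Lemma A.2 then gives $r_u\ge c$ for every $u$. In Regime II we have $\angle w_J\le1/N$, so (7) and Lemma A.1 yield
$$c\,\alpha\tau\le\angle w_J\le C\,D(w_J)\le C\,2^Jt'.$$
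Thus $\tau\le C2^J\kappa\lesssim s$ by (8), which is Regime I.

*Refining the net in Regime I.* Let $Q(\phi)$ be the largest displacement of a rotation with angle at most $\phi$. By (1), $Q(\phi)\le\phi$.

Let $u_1,u_2,u_3$ be any axes within $1/100$ of the three coordinate axes. By the inverse function theorem, every rotation with angle at most $\phi\le\phi_0$ equals
$$\mathrm{rot}_{u_1}(\theta_1)\,\mathrm{rot}_{u_2}(\theta_2)\,\mathrm{rot}_{u_3}(\theta_3),\qquad|\theta_i|\le C\phi.$$
By compactness, $\phi_0$ and $C$ can be chosen independently of the axes.

By (5), any rotation $w\ne I$ has three conjugates with such axes, where the conjugating elements have displacement at most $C\kappa$. Rounding each $\theta_i$ toward zero to a multiple of $\angle w$ changes the product by an angle of at most $3\angle w$. Therefore
$$Q(\phi)\le C\kappa+C\frac{\phi}{\angle w}D(w)+Q(3\angle w)\qquad(\phi\le\phi_0).$$

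Apply this first with $(\phi,w)=(\phi_0,w_1)$, and then with $(3\angle w_{j-1},w_j)$ for $2\le j\le J$. By (7) and (8),
$$Q(\phi_0)\le C\sum_{j=1}^J2^j\kappa+3\tau\lesssim s.$$
Every rotation is a product of $\lceil\pi/\phi_0\rceil$ rotations with angle at most $\phi_0$. So $\mathrm{SO}(3)$ is affordable.

**Step 4: At most one fast line.** A fast line, if there is one, is now $K$-invariant. Let $\bar K$ be the image of $K$ under $g\mapsto\bar g=\det(g)\,g$. It is a closed subgroup of $\mathrm{SO}(3)$. It is proper, since otherwise taking squares would give $K\supseteq\mathrm{SO}(3)$, and Step 1 would make every line fast.

We construct an affordable $H$ such that
$$K\cap H_\infty\text{ maps onto }\bar K.\tag{9}$$

*Case 1: $\bar K$ is cyclic or a circle.* Choose a cheap $g$ whose limit maps to a topological generator of $\bar K$. Take $H=Z(g)$.

*Case 2: $\bar K$ is dihedral of order at least 4, or the normalizer of a circle.* Then $\bar K$ is topologically generated by two half-turns whose axes are distinct and not fast. Indeed, for the group of order 4 we can choose two of its three axes. For the other groups, the only invariant line is the principal axis, and the generating half-turns have axes perpendicular to it.

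Choose cheap $a,b$ whose limits map to these half-turns. Their squares tend to $I$ and are slow, because the limiting axes are not fast. So (b) provides signed half-turns $A,B$. The axis of $AB$ is perpendicular to the axis of $B$.

In Regime II, let $g=AB$, which is cheap. In Regime I, let $g=ab$, which is cheap and within $\lesssim s$ of $AB$. The limit of $\bar g$ is a nontrivial rotation, and near such a rotation the axis is a Lipschitz function. So in both regimes, the axes of $g$ and $AB$ differ by $\lesssim s$. Apply (c) to $Z(g)$ and $B$. Then $H_\infty$ contains $\lim ab$ and $\lim b$, which gives (9).

*Case 3: $\bar K$ is polyhedral.* Then $K$ is finite and preserves no line, so there is no fast line. Choose cheap sequences $\varphi(h)\to h$ for $h\in K$. All defects $\varphi(h)\varphi(h')\varphi(hh')^{-1}$ are slow. Let $e$ be the largest of their angles.

In Regime I, $e\le\tau\lesssim s$. In Regime II, compactness shows that every line is moved through an angle of at least $c$ by some $\varphi(h)$. Lemma A.2 gives $r_u\ge c$ for every $u$, and Lemma A.1 then gives $e\lesssim t\le s$.

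Put $W=|K|^{-1}\sum_{h\in K}\varphi(h)h^{-1}$. Then $W\to I$, and reindexing the sum gives $\varphi(h)W=Wh+O(e)$. It follows that $h^\top W^\top Wh=W^\top W+O(e)$.

Write the polar decomposition $W=UP$. The matrix square root is Lipschitz near $I$, so $Ph=hP+O(e)$. Therefore
$$\varphi(h)=UhU^{-1}+O(e),\qquad U\to I.$$
The group $H=UKU^{-1}$ is affordable, and $H_\infty=K$.

**Step 5: The inversion.** If $-I\notin K$, the map $K\to\bar K$ is injective, so (9) gives (4). If $-I$ is affordable, then $\pm H$ is affordable and satisfies (4). It remains to treat the case where $-I\in K$ but the constant sequence $-I$ is not affordable.

By (b), no cheap sequence $z\to-I$ has a slow square. So there is a fast line $u$, and the axis of every such $z$ tends to $u$. We will use the following observation.

(∗) *Let $z'\to-I$ have axis tending to $u$ and generate an affordable closed group $Z$. Then $Z_\infty\supseteq\pm T_u$.*

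Indeed, $z'\neq-I$ because $-I$ is not affordable. So $z'^2$ is a nontrivial rotation whose angle tends to 0, and its powers approximate every element of $T_u$. Also, $-I=\lim z'\in Z_\infty$.

Fix a cheap $z\to-I$. If $K\subseteq\pm T_u$, then $H=Z(z)$ satisfies (4) by (∗).

Otherwise, since $K$ preserves the line $u$, it contains a signed half-turn with axis perpendicular to $u$. Let $b$ be a cheap sequence converging to it, and put $a=zb$. Both $a^2$ and $b^2$ are slow, so (b) provides $A$ and $B$. The set $\pm T_u$ and the element $\lim b$ generate the whole stabilizer of the line $u$, which contains $K$. It therefore suffices to find an affordable $H$ such that $H_\infty$ contains both.

*Regime II.* The element $g=AB$ is cheap and tends to $-I$, so its axis tends to $u$. This axis is perpendicular to the axis of $B$. Apply (∗) and (c) to $Z(g)$.

*Regime I.* Write $z=-y$, so that $y\to I$. Consider the cheap rotation
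$$g=[z,b]=y\cdot by^{-1}b^{-1}.$$
Let $\log$ denote the rotation vector, which is a bi-Lipschitz coordinate near $I$. The axis of $y$ tends to $u$, and $\lim\bar b$ reverses $u$. Hence $\log g=2\log y+o(\angle y)$. In particular, the axis of $g$ tends to $u$. Let $u'$ be a unit vector along this axis.

We have
$$bgb^{-1}=(byb^{-1})(b^2y^{-1}b^{-2}),\qquad g^{-1}=(byb^{-1})\,y^{-1}.$$
By (6), these two rotations differ by an angle of at most $C\angle(b^2)\,\angle y\lesssim s\,\angle g$. Comparing their rotation vectors gives $|\bar bu'+u'|\lesssim s$, and hence $|\bar Bu'+u'|\lesssim s$. So the axis of $B$ makes an angle $\lesssim s$ with $u'^\perp$.

Next, $a^2=y\,(byb^{-1})\,b^2$, and both $a^2$ and $b^2$ have angle $\lesssim s$. Thus $by^{-1}b^{-1}$ is within $\lesssim s$ of $y$. It follows that $g$, and also the element $\tilde g$ from (a), are within $\lesssim s$ of $y^2$.

Let $y'\in T_{u'}$ be the square root of $\tilde g$ near $I$. Then $\|y'-y\|\lesssim s$, so $z'=-y'$ is affordable. It generates the affordable group $Z(g)\cup z'Z(g)\subseteq\pm T_{u'}$. Apply (∗) and (c) to this group.

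We have obtained (4) in every case, which proves the theorem. ∎

### A.4 Proof of Theorem 5.1

Here constants depend only on $l$, and $m$ is large.

**The outputs are small.** Put
$$\theta=\frac{2\pi(m+1)}{qm},\qquad\theta'=\frac{2\pi(m'+1)}{qm'}.$$
Since $q$ divides $m+1$ and $m'+1$, rotation by $\theta$ preserves the outer polygon and rotation by $\theta'$ preserves the inner one. Moreover, $\theta-\theta'=2\pi/(mm')$. So the rotation $g$ by $\theta$ about the $z$-axis has $D(g)\le\pi/m^2$.

The space $V_l$ is the orthogonal sum of the zonal line about the $z$-axis and $l$ planes. The element $g$ fixes the line and rotates the $j$-th plane by $j\theta$. For $1\le j\le l$, this angle tends to $2\pi j/q\notin2\pi\mathbb Z$. By Theorem 3.3, every $v\in\mathcal O(\mathcal G_m)$ is within $C/m^2$ of the zonal line. Hence $E_2\le C/m^2$.

Reflection in the plane $z=0$ is an exact symmetry, and it acts on the zonal line by $(-1)^l$. For odd $l$, the zonal component of $v$ therefore vanishes, so $E_1\le C/m^2$.

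**The defect is large.** Let $H$ be closed with $D(H)\le\varepsilon=c_0/m$, where $c_0$ is a small constant. Displacements increase with $p$, so we may take $p=1$. Each polygon contains at least a third of the nodes.

We first align $H$ with the $z$-axis. For $h\in H$, let $y$ be the planar component of $h^{-1}e_z$. The mean of $|\langle x_i,y\rangle|=|\langle hx_i,e_z\rangle|$ over all nodes is at most $\varepsilon$. Its mean over the outer polygon is at least $|y|/2$. Thus $|y|\le6\varepsilon$.

It follows that every $h\in H$ sends $e_z$ to within $9\varepsilon$ of $\chi(h)e_z$, for a sign $\chi(h)$. For small $\varepsilon$, the map $\chi$ is a continuous homomorphism. The vector $\int_H\chi(h)\,he_z\,dh$ spans an $H$-invariant line and is within $9\varepsilon$ of $e_z$. After conjugating by a rotation with angle $O(\varepsilon)$, we may assume that $H$ preserves the $z$-axis and that $D(H)\le C\varepsilon$. This does not change $\dim V^H$.

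Suppose some $h\in H$ acts on the plane as a nontrivial rotation by $\phi$. Since $m$ and $m'$ are coprime, $e^{i\mu\phi}\ne1$ for some $\mu\in\{m,m'\}$. For some integer $j$, the number $e^{ij\mu\phi}$ has angular distance at least $\pi/2$ from 1. Then $h^j$ sends every vertex of the $\mu$-gon to a point at distance at least $1/(2\mu)$ from all nodes. So $D(h^j)\ge1/(6m')$, which is impossible when $c_0$ is small.

Consequently, $H$ acts on the plane either trivially or through a single reflection. It fixes a unit vector $e$ in the plane, and hence the harmonic $P_l(\langle e,\cdot\rangle)$, where $P_l$ is the Legendre polynomial. For even $l$, it also fixes $P_l(\langle e_z,\cdot\rangle)$. These two harmonics are independent, because a continuous function on the sphere that is invariant under two distinct circle groups is constant. Thus $\dim V^H\ge k$, and $\delta_k\ge c_0/m$.

Finally, Theorem 3.5 gives $c/m^2\le c_V\delta_k^2/R\le E_k\le C/m^2$. Since $N=2m+l+1$, both assertions follow. ∎

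## B Limitation

The constants $C_\eta$ and $c_V$ come from a compactness argument and are not explicit. Like the degeneration theorem of [1], our results concern equivariant functions in general. The readout that attains the lower bound depends on the graph, and a particular architecture may produce smaller outputs. For even $l$, we prove optimality of the exponent for partial degeneration ($k=2$). Theorem 3.5 also holds for even $l$ and $k=1$, but we do not determine the best exponent in that case.
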